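# Limits of the Deterministic Loss Model for TCP Compound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual throughput formula for TCP Compound comes from a fluid model in which one packet in every $1/p$ is lost. Poojary and Sharma proved that the window in this model converges to a periodic evolution that does not depend on the initial window. We determine how much of this survives when a single connection with constant round trip time updates its window once per round trip. For real-valued windows and all sufficiently small $p$ outside a countable set, no trajectory is asymptotically periodic, and each trajectory merges with only countably many others. For the default protocol parameters, with real or integer windows, the average window is $c_0p^{-4/5}-c_1p^{-3/5}+O(p^{-2/5})$ as $p\to0$, with explicit $c_0,c_1$ and uniformly in the initial window. This error term is optimal. On a sequence of intervals of $p$, the mean number of rounds between losses locks to an integer, which excludes a third term. Along a sequence $p\to0$, two initial windows give long-run average windows that differ by order $p^{-2/5}$, so no function of $p$ alone has a uniformly smaller order of error.

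## 1 Introduction

Congestion control algorithms are designed and compared through their response functions, which give throughput in terms of the packet loss rate $p$. A response function is usually computed by dropping one packet in every $1/p$ and assuming that the window repeats a single sawtooth. This was done for TCP Reno in [1] and for TCP Compound in [2].

Poojary and Sharma justified the assumption for TCP Compound [3, Proposition 1] and for TCP CUBIC [4]. They work with a fluid model, in which the window grows continuously and is reduced at the instant of a loss. They prove that every initial window leads to the same periodic evolution. The system model of [3], however, changes the window once per round trip time (RTT). This paper asks how far their conclusions extend to that recursion.

Most other analyses of a single connection assume random losses. Padhye et al. [5] give a round-by-round approximation for Reno. Small-loss limit theorems are proved in [6, 7, 3], and rates of convergence for a per-packet chain in [8]. Blanc et al. [9] study a Markov model of Compound. Altman et al. [10] show that variability of the loss times increases the throughput of additive-increase flows. For deterministic systems, phase effects and chaotic behaviour have been observed when several flows share a queue [11, 12]. Our system has one flow and no queue. It resembles a piecewise contraction, and such maps are typically asymptotically periodic [13, 14]. But the packet counter is a coordinate that does not contract, and this reverses the typical behaviour.

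We prove the following for small $p$.

1. With real-valued windows, for any protocol parameters and all but countably many $p$, both conclusions of the fluid theorem fail from every initial window (Theorem 1). This includes Reno.
2. With the default parameters and real or integer windows, the fluid formula can be improved by one explicit term that is independent of the initial window. The remaining error is $O(p^{-2/5})$ (Theorem 2).
3. In the same setting, it can be improved no further. There is no third term, even for integer $1/p$ (Theorem 3 and Corollary 2). Along a sequence of loss rates, the long-run average window depends on the initial window at order $p^{-2/5}$ (Theorem 4).

We know of no earlier results of this kind for periodic losses. Two ideas in the proofs have precedents. The fact that evenly spaced integer sequences minimize convex costs goes back to Hajek [15], and we prove the quantitative quadratic case that we need. Locking in a leaky quantized recursion is familiar from sigma-delta modulation [16].

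Section 2 gives the model and Section 3 proves aperiodicity. Section 4 derives the throughput approximation, and Section 5 proves the lower bounds. Section 6 concludes. Two calculations are placed in the Appendix.

## 2 System model for TCP Compound

We consider one connection with constant RTT $R$ and no queuing. It sends $W_t$ packets in round $t=1,2,\dots$, starting from $W_1=w$. Let $\alpha>0$, $0<\beta<1$, $0\le k<1$ and
$$f(x)=x+\max\{1,\alpha x^k\}.$$
Adding the delay-based and loss-based components in [3, equations (1), (2)] gives
$$W_{t+1}=\begin{cases}f(W_t),& e_t=0,\\ (1-\beta)W_t,& e_t=1,\end{cases}\tag{1}$$
where $e_t$ indicates a loss in round $t$. We call (1), with $w>0$, the *real model*.

The default parameters [2] are $\alpha=1/8$, $\beta=1/2$ and $k=3/4$. For these we also consider the *integer model*, in which $w$ is a positive integer and the two updates are $\lfloor f(W_t)\rfloor$ and $\max\{1,\lfloor W_t/2\rfloor\}$.

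Losses are periodic in the packet count. Put $N=1/p$, which need not be an integer, and $S_t=W_1+\dots+W_t$. Then
$$e_t=1\iff (S_{t-1},S_t]\text{ contains a multiple of }N.\tag{2}$$
A solution is called a *trajectory*. Its lower and upper average windows are
$$\underline W(p,w)=\liminf_{t\to\infty}S_t/t,\qquad \overline W(p,w)=\limsup_{t\to\infty}S_t/t.$$
Dividing by $R$ gives the throughput. A *cycle* starts in round 1 or just after a loss round, and ends with the next loss round.

**Lemma 1.** *There is $p_0=p_0(\alpha,\beta,k)>0$ such that, for $p<p_0$ and in either model, every trajectory has infinitely many loss rounds and satisfies*
$$1-\beta\le W_t\le N/4\tag{3}$$
*for all large $t$. If $1\le w\le(1-\beta)N/4$, then (3) holds for all $t$. While (3) holds, two consecutive rounds together contain at most one multiple of $N$.*

*Proof.* If the losses stopped, $S_t$ would tend to infinity, contradicting (2).

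Let a cycle have first window $V$ and last window $P$. Its rounds without loss carry fewer than $N$ packets. For $x\ge\sqrt N$ we have $f(x)-x\le\eta x$, where $\eta=\max\{N^{-1/2},\alpha N^{(k-1)/2}\}$. Hence, for large $N$,
$$P\le V+f(\sqrt N)+\eta N\le V+\beta N/8-1.$$
The last window of the next cycle is therefore at most $(1-\beta)P+\beta N/8$. This gives the upper bound in (3) in both cases.

Two consecutive rounds then carry at most $N/2$ packets, which proves the last assertion. Every reduction thus follows an increase, and the lower bound follows. ∎

## 3 Window evolution under deterministic losses

In this section we use the real model with arbitrary parameters and $p<p_0$. A trajectory is *asymptotically periodic* if $W_{t+\ell}-W_t\to0$ for some $\ell\ge1$. Two trajectories *merge* if $W'_{t+s}-W_t\to0$ for some integer $s$.

The window gains at least 1 in a round without loss and decreases in a loss round. So an asymptotically periodic trajectory has an eventually periodic loss sequence. Likewise, merging trajectories satisfy $e'_{t+s}=e_t$ for all large $t$.

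**Proposition 1.** *For fixed $p$ there are $C<\infty$ and $\lambda<1$ with the following property. Let two trajectories satisfy (3) from rounds $t$ and $t'$ onwards, and let $e_{t+i}=e'_{t'+i}$ for $0\le i<I$. Then*
$$|W_{t+i}-W'_{t'+i}|\le C\lambda^i|W_t-W'_{t'}|,\qquad 0\le i\le I.$$

*Proof.* In the variable $\ln x$, a reduction is a translation. In the same variable, $f$ is continuous with slope $x/(x+1)$ or $(x+k\alpha x^k)/(x+\alpha x^k)$. These slopes are positive and bounded away from 1 on the interval (3). At least $\lfloor i/2\rfloor$ of any $i$ consecutive updates are increases. Finally, distances in $x$ and in $\ln x$ are comparable on (3). ∎

Consider a finite word $e$ of increases and reductions with at least one increase, and let $\Phi_e$ be the composition of its updates. The updates are increasing and $f(x)/x$ is strictly decreasing, so $\Phi_e(x)/x$ is strictly decreasing. Thus $\Phi_e$ has at most one positive fixed point. If it has one, let $\Sigma_e$ be the number of packets sent in one pass through $e$ from that point. Define the countable set
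$$\mathcal E=\{p:\ p\Sigma_e\text{ is rational for some word }e\}.$$

**Proposition 2.** *Let $p\notin\mathcal E$. Then no trajectory has an eventually periodic loss sequence. Moreover, the residues $x_t=S_t\bmod N\in[0,N)$ satisfy $\limsup x_t=N$.*

*Proof.* Suppose that the loss sequence repeats a word $e$ of length $\ell$ from round $\tau$ onwards. We may take $\tau$ large and $e_\tau=0$. By Proposition 1, $W_{\tau+n\ell}$ converges geometrically to the fixed point of $\Phi_e$. Hence
$$S_{\tau+n\ell-1}=n\Sigma_e+\text{constant}+o(1).$$
Since $\Sigma_e/N$ is irrational, this sequence lies just below a multiple of $N$, at distance less than $1-\beta$, for infinitely many $n$. For such $n$, round $\tau+n\ell$ is a loss round. This contradicts $e_\tau=0$.

Now suppose that $x_t\le N-d$ for all large $t$, with $d>0$. For large $t$ we have
$$x_t=x_{t-1}+W_t-Ne_t.\tag{4}$$
Take $\eta>0$ with $\eta(1+C/(1-\lambda))<d$. By compactness there are large $t<t'$ with $|W_t-W_{t'}|<\eta$ and $|x_{t-1}-x_{t'-1}|<\eta$. By the first part there is a least $I\ge0$ with $e_{t+I}\ne e_{t'+I}$. Proposition 1 and (4) give $|x_{t+I}-x_{t'+I}|>N-d$. This is impossible for two points of $[0,N-d]$. ∎

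**Theorem 1.** *Consider the real model with $\alpha>0$, $0<\beta<1$ and $0\le k<1$. For every $p<p_0$ outside the countable set $\mathcal E$, and every initial window,*

*(a) the trajectory is not asymptotically periodic;*

*(b) at most countably many initial windows give a trajectory that merges with it.*

*If $\alpha,\beta$ are algebraic and $k$ is rational, this holds for every transcendental $p<p_0$.*

*Proof.* Part (a) follows from Proposition 2.

For (b), let $W'$ merge with $W$ with shift $s$. The shifted loss sequences eventually agree, so $W'_{t+s}-W_t$ is summable by Proposition 1. By (4), $x'_{t+s}-x_t$ has a limit $d$. If $d>0$ then $\limsup x_t<N$, and if $d<0$ then $\limsup x'_t<N$. Proposition 2 therefore gives $d=0$. It follows that $S'_{t+s}-S_t\to jN$ for an integer $j$.

There are countably many possible triples $(s,j,e')$, because $e'$ differs from a shift of $e$ in finitely many places. Suppose that two initial windows $w'<w''$ give the same triple. Then $S''_t-S'_t\to0$. But both trajectories undergo the same increasing updates, so $S''_t-S'_t\ge w''-w'$. This contradiction proves (b).

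For the last assertion, the fixed point of $\Phi_e$ is uniquely determined by polynomial equations and inequalities with algebraic coefficients. By the Tarski–Seidenberg theorem it is algebraic. Hence so are $\Sigma_e$ and all elements of $\mathcal E$. ∎

## 4 Throughput approximation

From now on we use the default parameters. All statements apply to both the real and the integer model.

### 4.1 Equations for one cycle

Put
$$a=2^{-20},\qquad b=2^{-1/4},\qquad q=b^5=\frac b2,\qquad \kappa=\frac{1-q}{1-b}\approx3.6426.$$
Then $(\kappa-1)(1-b)=q$ and $\kappa b-q=\kappa-1$.

We write a window as $au^4$ and call $u$ its *level*. For windows at least $1/2$, a reduction takes $u$ to $bu+O(u^{-3})$. An increase takes $u$ to a level $u'$ with $u'^4=u^4+4u^3+O(1)$, so
$$u'=u+1-\frac{3}{2u}+\frac{7}{2u^2}+O(u^{-3}),\qquad u'^5=u^5+5u^4+\frac52u^3-\frac52u^2+O(u).\tag{5}$$
Define
$$A(u)=u+\frac32\ln u+\frac1{2u},\qquad Q(u)=a\Big(\frac{u^5}5-\frac{u^4}8+\frac{u^3}6\Big).$$
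These functions count rounds and packets, since (5) gives
$$A(u')-A(u)=1+O(u^{-3}),\qquad Q(u')-Q(u)=au^4+O(u).\tag{6}$$

Define a reference level $T>0$, a reference cycle length $g$ and a small parameter $\varepsilon$ by
$$Q(T)+aT^4-Q(bT)=N,\qquad g=1+A(T)-A(bT),\qquad \varepsilon=1/T.$$
The left side of the first equation is $a[(1-q)T^5/5+15T^4/16+(1-b^3)T^3/6]$. If $T_0$ solves $a(1-q)T_0^5/5=N$, then $T=T_0-15/(16(1-q))+O(\varepsilon)$. Thus $\varepsilon=\Theta(p^{1/5})$ and
$$g=\gamma_0N^{1/5}+\gamma_1+O(\varepsilon),\tag{7}$$
where
$$\gamma_0=16(1-b)\Big(\frac5{1-q}\Big)^{1/5}\approx3.9172,\qquad \gamma_1=1+\frac38\ln2-\frac{15}{16\kappa}\approx1.0026.$$

We shall later prescribe the loss rounds first and check (2) afterwards. For this purpose, a *run* is a window sequence that is reduced in rounds $t_1<t_2<\cdots$ and increased in all other rounds, together with a number $r_0$. Put $t_0=0$. Let $u_n$ be the level in round $t_n$, with $u_0$ defined by $W_1=au_0^4/2$. Set
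$$r_n=r_0+S_{t_n}-nN,\qquad v_n=u_n-T,\qquad \phi_n=\frac{r_n}{aT^4}.$$

A run is *$K$-regular* if $|v_n|,|\phi_n|\le K$ for all $n\ge0$. It is *admissible* if $0\le r_n<W_{t_n}$ for all $n\ge1$. In that case $r_n$ is the part of round $t_n$ sent after the loss, and an admissible run with $r_0=0$ is a trajectory. A run that is admissible and regular satisfies
$$0\le\phi_n\le1+O(\varepsilon),\qquad n\ge1.\tag{8}$$

**Proposition 3.** *There is an absolute constant $K$ such that, for small $p$, every trajectory restarted after a sufficiently late loss round is an admissible $K$-regular run. If its initial window has $|v_0|\le1$, no restart is needed.*

*Proof.* By Lemma 1 the restarted trajectory is admissible, with $r_0$ equal to the packet count modulo $N$ at the restart.

In an increase, $u'^5-u^5=5u^4+O(u^3)$ and $u'^4-u^4\ge2u^3$. So the errors in the cycle ending at $t_{n+1}$ sum to $O(u_{n+1}^4)$. The rounds without loss in this cycle carry $N+O(u_n^4+u_{n+1}^4)$ packets. Therefore
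$$u_{n+1}^5=qu_n^5+(1-q)T_0^5+O(u_n^4+u_{n+1}^4).$$

Let $U_+$ and $U_-$ be the upper and lower limits of $u_n$, which are finite by Lemma 1. Then $U_+^5-T_0^5\le CU_+^4$ with $C$ absolute, and so $U_+\le T_0+C$. Similarly $T_0^5-U_-^5\le CU_+^4$, and so $U_-\ge T_0-O(1)$. This bounds $v_n$ for large $n$, and admissibility then bounds $\phi_n$.

If $|v_0|\le1$, then (3) holds from the start. The same argument applies to $\sup u_n$ and $\inf u_n$, each of which either equals $u_0$ or satisfies the inequality above. ∎

In what follows, implied constants depend only on $K$. In every application $K$ is absolute.

**Proposition 4.** *Every $K$-regular run satisfies*
$$t_{n+1}-t_n-g=\big(1+\tfrac32\varepsilon\big)v_{n+1}-\big(b+\tfrac32\varepsilon\big)v_n+O(\varepsilon^2),\tag{9}$$
$$\phi_{n+1}-\phi_n=\big(1+\tfrac72\varepsilon\big)v_{n+1}-\big(q-\tfrac14\varepsilon\big)v_n+2\varepsilon(v_{n+1}^2-qv_n^2)+O(\varepsilon^2).\tag{10}$$

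*Proof.* The cycle ending at $t_{n+1}$ goes from level $bu_n+O(T^{-3})$ to level $u_{n+1}$ in $t_{n+1}-t_n-1=O(T)$ increases. Summing (6) gives
$$t_{n+1}-t_n=1+A(u_{n+1})-A(bu_n)+O(T^{-2}),$$
$$N+r_{n+1}-r_n=Q(u_{n+1})+au_{n+1}^4-Q(bu_n)+O(T^2).$$
Expand both right sides about $u_n=u_{n+1}=T$, and divide the second equation by $aT^4$. ∎

### 4.2 A slowly varying phase

Fix $\rho$ with $|\rho-g|\le K\varepsilon$. Let $y_n$ be the lateness of the $n$th loss relative to the spacing $\rho$, and let $m_n$ be a moving average of earlier values:
$$y_n=t_n-n\rho,\qquad m_0=-v_0,\qquad m_{n+1}=bm_n+(1-b)y_n.$$
Define the *phase*
$$\psi_n=\phi_n-y_n-(\kappa-1)m_n.\tag{11}$$
The next result shows that the phase is almost conserved and identifies its drift.

**Proposition 5.** *For every $K$-regular run, $n\ge0$ and $\ell\ge1$,*
$$v_n=y_n-m_n+O(\varepsilon),\qquad \psi_n=\phi_n+(\kappa-1)v_n-\kappa y_n+O(\varepsilon),\tag{12}$$
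$$\psi_{n+\ell}-\psi_n=\kappa\ell(\rho-g)+2(1-q)\varepsilon\sum_{i=n+1}^{n+\ell}v_i^2+O(\varepsilon+\ell\varepsilon^2).\tag{13}$$
*In particular,*
$$\psi_{n+\ell}-\psi_n=O(\ell\varepsilon),\qquad \psi_n+\kappa y_n=O(1),\qquad y_{n+\ell}-y_n=O(1+\ell\varepsilon).\tag{14}$$

*Proof.* By (9), $v_{n+1}=bv_n+y_{n+1}-y_n+O(\varepsilon)$. The sequence $y_n-m_n$ satisfies the same recursion without error and has the same initial value. Since $b<1$, this gives the first part of (12). The second part follows from (11).

Write $[x]=x_{n+\ell}-x_n$, and let sums range over $n<i\le n+\ell$. Summing (9) and (10) gives
$$[y]+\ell(\rho-g)=(1-b)\sum v_i+b[v]+O(\varepsilon+\ell\varepsilon^2),$$
$$[\phi]=\big(1-q+\tfrac{15}4\varepsilon\big)\sum v_i+q[v]+2(1-q)\varepsilon\sum v_i^2+O(\varepsilon+\ell\varepsilon^2).$$
The second equation shows that $\sum v_i=O(1+\ell\varepsilon)$. Its term $\frac{15}4\varepsilon\sum v_i$ can therefore be absorbed in the error. Subtracting $\kappa$ times the first equation eliminates $\sum v_i$, and (12) turns the result into (13). The bounds (14) follow from (12) and (13). ∎

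In a regular run, $S_{t_n}-nN$ and the cycle lengths are bounded in $n$. Hence $S_t/t$ and $Nn/t_n$ have the same limit points.

**Theorem 2.** *For the default parameters, in the real or the integer model, both $\underline W(p,w)$ and $\overline W(p,w)$ equal*
$$\frac1{\gamma_0}\,p^{-4/5}-\frac{\gamma_1}{\gamma_0^2}\,p^{-3/5}+O(p^{-2/5})\tag{15}$$
*as $p\to0$, uniformly in the initial window $w$.*

*Proof.* Use Proposition 3 and take $\rho=g$ in (14). Every limit point of $t_n/n$ is $g+O(\varepsilon)$. Now apply (7). ∎

The two coefficients are approximately $0.2553$ and $0.0653$. The first term is the fluid formula of [2, 3], whose relative error is thus of exact order $p^{1/5}$.

In the integer model with integer $N$, the pair $(W_t,S_t\bmod N)$ takes finitely many values, so every trajectory is eventually periodic. The period, however, is usually long.

**Corollary 1.** *In the integer model, at most $O(M^2X^{4/5})$ integers $N\in[X,2X]$ admit a trajectory whose eventual period contains at most $M$ losses. This is $o(X)$ when $M=o(X^{1/10})$.*

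*Proof.* A period of $P$ rounds with $m\le M$ losses has $P/m=\gamma_0N^{1/5}+\gamma_1+O(X^{-1/5})$. There are $O(M^2X^{1/5})$ possible pairs $(P,m)$. Each confines $N$ to an interval of length $O(X^{3/5})$. ∎

## 5 Lower bounds on the approximation error

### 5.1 Locking of the time between losses

For a large integer $J$, let
$$I_J=\{N:\ 0.01\le T(g-J)\le0.06\}.$$
We have $dg/dT\to1-b$ and $dN/dT=\Theta(T^4)$. So $I_J$ is an interval of length $\Theta(J^3)$ on which $N=\Theta(J^5)$.

**Theorem 3.** *For the default parameters, in either model, for all large $J$, all $N\in I_J$ and every initial window $w$,*
$$\underline W(1/N,w)=\overline W(1/N,w)=N/J.$$

*Proof.* Restart the trajectory as in Proposition 3 and take $\rho=J$. Then the $y_n$ are integers. We choose a large constant $L$, and then take $J$ so large that $L\varepsilon$ is small. With $\chi=T(g-J)$, equation (13) reads
$$\frac{\psi_{n+L}-\psi_n}{\varepsilon}=-\kappa\chi L+2(1-q)\sum_{i=n+1}^{n+L}v_i^2+O(1),\tag{16}$$
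where the $O(1)$ does not depend on $L$. We find the sign of (16) near two families of phases.

*Positive drift.* Suppose that $\psi_n$ is within $0.05$ of the set $(\kappa+1)/2+\kappa\mathbb Z$. This set has distance $(\kappa-1)/2$ from $[0,1]$. For $n<i\le n+L$, the number $\psi_i+\kappa y_i$ is within $0.06$ of the same set. By (12),
$$(\kappa-1)v_i=\psi_i+\kappa y_i-\phi_i+O(\varepsilon),$$
so (8) gives $|v_i|\ge0.47$. Since $2(1-q)(0.47)^2>0.25$ and $\kappa\chi<0.22$, (16) is positive for large $L$.

*Negative drift.* Suppose that $\psi_n$ is within $0.05$ of $1/2-\kappa h$ for an integer $h$. Put $d_i=y_i-h$ and $\Delta_i=(\kappa-1)(m_i-h)$. By (12) and (14), both are $O(1)$ for $n\le i\le n+L$. Also
$$\Delta_{i+1}=b\Delta_i+qd_i=q\Delta_i+q(d_i+\Delta_i).\tag{17}$$
By (8) and (11), $|d_i+\Delta_i|\le0.56$ for $n<i\le n+L$. Since $q/(1-q)<0.73$, we have $|\Delta_i|<0.42$ after $O(1)$ steps. From then on $|d_i|<1$, so $d_i=0$ and $\Delta_i$ decays geometrically. By (12), the sum in (16) is $O(1)$. As $\chi\ge0.01$, (16) is negative for large $L$.

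The sequence $(\psi_{jL})_{j\ge0}$ has steps smaller than $0.05$. It cannot cross a point of $1/2+\kappa\mathbb Z$ upwards, or a point of $(\kappa+1)/2+\kappa\mathbb Z$ downwards. Hence it is bounded. By (14), $y_n$ is bounded, and so $t_n/n\to J$. ∎

**Corollary 2.** *Let $F$ be differentiable with $F'(N)\sim\frac45\gamma_0^{-1}N^{-1/5}$. There are $c>0$ and arbitrarily large integers $N$ at which the average window differs from $F(N)$ by at least $cN^{2/5}$, for every initial window. In particular, the error in (15) is not of the form $Cp^{-2/5}+o(p^{-2/5})$.*

*Proof.* On $I_J$ the average window has slope $1/J\sim\gamma_0^{-1}N^{-1/5}$. Its difference from $F$ therefore changes by $\Theta(N^{-1/5}N^{3/5})$ between the first and last integers of $I_J$. ∎

### 5.2 Dependence of throughput on the initial window

Corollary 2 leaves open the possibility of a more accurate but irregular response function. To exclude this, we construct a periodic trajectory whose loss rounds are as evenly spaced as possible. We choose it so that other trajectories cannot fall into its pattern. Their loss rounds then remain uneven, which raises their throughput.

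Let $\pi_j=(1-b)b^{j-1}$ for $j\ge1$. We measure unevenness by
$$D_n=\sum_{j=1}^n\pi_j\big(t_n-t_{n-j}-\lfloor j\rho\rfloor\big)\big(t_n-t_{n-j}-\lceil j\rho\rceil\big).$$
Each product of brackets is a nonnegative integer. It vanishes exactly when $|y_n-y_{n-j}|<1$. Writing $\{x\}$ for the fractional part, put
$$H=\sum_{j\ge1}\pi_j\{j\rho\}(1-\{j\rho\}),\qquad \mu=\frac{2(1-q)}{1+b}.$$
Proposition 8 in the Appendix turns (13) into
$$\psi_n-\psi_0=n\big(\kappa(\rho-g)+\mu\varepsilon H\big)+\mu\varepsilon\sum_{i=1}^nD_i+O(\varepsilon+n\varepsilon^2).\tag{18}$$

For the rest of this section, $J$ is a large integer and
$$\rho=J-\frac7{22}.$$
The evenly spaced rounds $\lceil n\rho\rceil$ have lateness $y_n^*=\{7n/22\}$, which we define for all $n\in\mathbb Z$. Put
$$z_n^*=(\kappa-1)\sum_{j\ge1}\pi_jy^*_{n-j},\qquad Y_n=y_n^*+z_n^*-z_0^*.$$
The sequence $Y_n$ has period 22. Proposition 9 in the Appendix shows that
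$$Y_0=0,\qquad Y_n>0.12\ \ (1\le n\le21),\qquad \max_nY_n=1-\delta,\qquad 0.00062<\delta<0.00064.\tag{19}$$
This is the reason for choosing $7/22$. The pattern is admissible because $\delta>0$, and it cannot be entered because $\delta$ is so small.

**Proposition 6.** *For every large $J$ there are $N_J=\Theta(J^5)$ and an initial window $w^*$ such that, for $N=N_J$, the trajectory from $w^*$ is periodic with loss rounds $\lceil n\rho\rceil$. For this $N$,*
$$\kappa(\rho-g)+\mu\varepsilon H=O(\varepsilon^2).\tag{20}$$
*In the integer model, $22N_J$ is an integer.*

*Proof.* The prescribed cycles have length $J-1$ or $J$. By (5), such a cycle together with its reduction takes a starting level $u\ge J$ to $b(u+J)+O(1)$, with an absolute error bound. So for a large absolute constant $C$ and all large $J$, it maps the set of windows with $|u-bJ/(1-b)|\le C$ into itself. The composition of the first 22 cycles is a nondecreasing self-map of a compact interval, or of a finite interval of integers. It therefore has a fixed point $w^*$.

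This gives a periodic run with $t_n=\lceil n\rho\rceil$. Set $N_J=S_{t_{22}}/22$ and $r_0=0$, so that $r_n$ has period 22. By (6), every cycle carries
$$\frac{a(1-q)}5\Big(\frac J{1-b}\Big)^5+O(J^4)$$
packets. Hence $T=J/(1-b)+O(1)$, $v_n=O(1)$ and $r_n=O(J^4)$. The run is thus regular with an absolute constant.

Applying (14) with spacing $g$ shows that $\rho=g+O(\varepsilon)$. We may therefore use Proposition 5 with spacing $\rho$, for which $y_n=y_n^*$. As $n\to\infty$ we have $(\kappa-1)m_n-z_n^*\to0$, so
$$\psi_n=\phi_n-Y_n-z_0^*+o(1).$$
The phase changes by $O(\varepsilon)$ in 22 steps. Both $\phi_n$ and $Y_n$ have period 22 and vanish at multiples of 22. Hence $\phi_n=Y_n+O(\varepsilon)$ for every $n$.

Now $W_{t_n}=aT^4(1+O(\varepsilon))$. By (19), $0<r_n<W_{t_n}$ for large $J$ when 22 does not divide $n$. Otherwise $r_n=0$. So the run is admissible and is a trajectory.

On this trajectory $D_n=0$ and $\psi_n$ is bounded. Dividing (18) by $n$ and letting $n\to\infty$ gives (20). ∎

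Keep $N=N_J$. Every run has $y_n\equiv7n/22\pmod1$. For an integer $h$, let $y^h_n$ be the number in $[h/22,h/22+1)$ that is congruent to $7n/22$ modulo 1. Thus
$$y_n^h=h/22+y^*_{n+i},\qquad\text{where }7i\equiv-h\pmod{22}.$$
These sequences are the translates of the even pattern. The next result says that a trajectory which follows one of them for a long time was already following it one cycle earlier.

**Proposition 7.** *There is an absolute integer $L$ such that the following holds for large $J$ and $N=N_J$. Consider a trajectory with $|v_0|\le1$. If $\nu\ge L$ and $y_n=y_n^h$ for $\nu<n\le\nu+L$, then*
$$y_\nu=y_\nu^h\qquad\text{and}\qquad|\psi_\nu+z_0^*+\kappa h/22|<0.001.$$

*Proof.* Put
$$d_n=y_n-y_n^h\in\mathbb Z,\qquad \Delta_n=(\kappa-1)\Big(m_n-\sum_{j\ge1}\pi_jy^h_{n-j}\Big),\qquad s=\psi_\nu+z_0^*+\frac{\kappa h}{22}.$$
Then $d_n$ and $\Delta_n$ satisfy (17). We only consider $n$ with $|n-\nu|\le L$. Since $d_{\nu+1}=0$, (12) and (14) give $|\Delta_n|\le C$ with $C$ absolute, provided $L\varepsilon\le1$.

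Let $\sigma=10^{-4}$, and choose $L\ge22$ with $Cb^{L-22}\le\sigma$. By (8), (11) and (14), for large $J$,
$$0\le\phi_n\le1+\sigma,\qquad|\phi_n-(Y_{n+i}+s+d_n+\Delta_n)|\le\sigma.\tag{21}$$

*The phase.* For $\nu<n\le\nu+L$ we have $d_n=0$, so $\Delta_n=b^{n-\nu-1}\Delta_{\nu+1}$. In particular, $|\Delta_n|\le\sigma$ at the last 22 of these indices. Among them $Y_{n+i}$ takes both values $0$ and $1-\delta$. Thus (21) gives
$$-2\sigma\le s\le\delta+3\sigma,\tag{22}$$
which proves the second assertion.

*A bound from later cycles.* Apply (21) and (22) at the two indices in $(\nu,\nu+22]$ where $Y_{n+i}$ is extreme. At the minimum we get $\Delta_n\ge-\delta-4\sigma$. At the maximum we get $\Delta_n\le\delta+4\sigma$. Whatever the sign of $\Delta_{\nu+1}$, it follows that
$$|\Delta_{\nu+1}|\le b^{-21}(\delta+4\sigma)<0.04.\tag{23}$$

*A bound from earlier cycles.* By (19), (21) and (22), $|d_n+\Delta_n|\le1+4\sigma$ throughout. The second form of (17) gives
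$$|\Delta_n|\le Cq^{L-4}+\frac{q(1+4\sigma)}{1-q}<0.8,\qquad \nu-4\le n\le\nu.$$
So $|d_n|\le1$ at these indices. If $d_n=0$, then $|\Delta_{n+1}|=b|\Delta_n|$. If $d_n=\pm1$, then $-0.8<d_n\Delta_n\le4\sigma$, and so
$$|\Delta_{n+1}|=|q+bd_n\Delta_n|<0.421.$$
Since $0.8\,b^4=0.4$, these four steps give $|\Delta_\nu|<0.421$.

If $d_\nu\ne0$, then $|\Delta_{\nu+1}|\ge q-0.421\,b>0.06$. This contradicts (23). ∎

**Theorem 4.** *For the default parameters, in either model, there is $c>0$ with the following property. For every large $J$ and $p=1/N_J=\Theta(J^{-5})$, there are initial windows $w$ and $w^*$ such that*
$$\underline W(p,w)-\overline W(p,w^*)\ge c\,p^{-2/5}.$$
*Hence no function of $p$ approximates the average window with error $o(p^{-2/5})$ as $p\to0$, uniformly in the initial window.*

*Proof.* The trajectory from $w^*$ in Proposition 6 has average window $N/\rho$.

Let $w$ be any initial window such that $|v_0|\le1$ and $(\kappa-1)v_0+z_0^*$ has distance at least $0.002$ from $(\kappa/22)\mathbb Z$. Such windows exist because $\kappa/22>0.16$. They can be taken to be integers, because the levels of consecutive integer windows in this range differ by $O(T^{-3})$. For this trajectory, $\psi_0=(\kappa-1)v_0$.

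Suppose that $y_n=y_n^h$ on a block $(\nu,\nu+L]$, for some $\nu\ge L$ and some $h$. Repeated use of Proposition 7 shows that the same holds with $\nu=L$. So $|\psi_L+z_0^*+\kappa h/22|<0.001$. Since $\psi_L=\psi_0+O(L\varepsilon)$, this contradicts the choice of $w$ for large $J$.

If all values of $y_n$ in a block differed by less than 1, then $y_n$ would equal $y_n^h$ there, with $h/22$ the least of these values. Hence every block $(\nu,\nu+L]$ with $\nu\ge L$ contains indices $n'<n$ with $|y_n-y_{n'}|\ge1$. For this $n$ we have $D_n\ge\pi_L$. By (18) and (20),
$$\liminf_{n\to\infty}\frac{\psi_n}n\ge\frac{\mu\pi_L}{L}\,\varepsilon-O(\varepsilon^2).$$
Since $\psi_n+\kappa y_n$ is bounded, it follows for large $J$ that $\limsup t_n/n\le\rho-c'\varepsilon$, with $c'>0$ absolute. Therefore
$$\underline W(p,w)-\frac N\rho\ge\frac{c'\varepsilon N}{\rho^2}=\Theta(N^{2/5}).\qquad∎$$

By Theorem 2, the order $p^{-2/5}$ in Theorem 4 is the largest possible.

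## 6 Conclusion

We have studied TCP Compound under periodic losses with one window update per RTT. For real windows and all small loss rates outside a countable set, the window neither becomes periodic nor forgets its initial value. For the default parameters, the average window nevertheless has two universal asymptotic terms, with real or integer windows. The remaining error $O(p^{-2/5})$ is optimal, both because of locking and because of dependence on the initial window.

The lower bounds are asymptotic and their constants are small. They limit the accuracy of a response function, but do not indicate a large unfairness in practice. Locking is proved on intervals of $p$, whereas dependence of throughput on the initial window is proved along a sequence. We do not know whether the latter occurs at order $p^{-2/5}$ on a sequence of intervals.

## A Appendix

**Proposition 8.** *For every $K$-regular run and every $\rho$ with $|\rho-g|\le K\varepsilon$,*
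$$(1+b)\sum_{i=1}^nv_i^2=nH+\sum_{i=1}^nD_i+O(1+n\varepsilon).$$

*Proof.* Set $y_i=m_0$ for $i<0$, so that $m_i=\sum_j\pi_jy_{i-j}$ for $i\ge0$. Define
$$s_i=\sum_{j\ge1}\pi_j(y_{i-j}-m_i)^2,\qquad E_i=\sum_{j\ge1}\pi_j(y_i-y_{i-j})^2=(y_i-m_i)^2+s_i.$$
These are $O(1)$ by (14). The formula for the variance of a mixture gives
$$s_{i+1}=bs_i+b(1-b)(y_i-m_i)^2.$$
Summing this recursion gives $\sum s_i=b\sum(y_i-m_i)^2+O(1)$. By (12),
$$\sum_{i=1}^nE_i=(1+b)\sum_{i=1}^nv_i^2+O(1+n\varepsilon).\tag{24}$$

Put $\theta_j=2j\rho-\lfloor j\rho\rfloor-\lceil j\rho\rceil\in[-1,1]$. For $j\le i$,
$$(y_i-y_{i-j})^2=\big(t_i-t_{i-j}-\lfloor j\rho\rfloor\big)\big(t_i-t_{i-j}-\lceil j\rho\rceil\big)+\{j\rho\}(1-\{j\rho\})-\theta_j(y_i-y_{i-j}).$$
After weighting by $\pi_j$, the terms with $j>i$ contribute $O(i^2b^i)$. Hence
$$E_i=D_i+H-\sum_{j\ge1}\pi_j\theta_j(y_i-y_{i-j})+O(i^2b^i).$$
The linear terms telescope. By (14),
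$$\sum_{i=1}^n(y_i-y_{i-j})=\sum_{l=0}^{j-1}(y_{n-l}-y_{-l})=O\big(j(1+n\varepsilon)\big).$$
Since $\sum_jj\pi_j<\infty$, we get $\sum E_i=nH+\sum D_i+O(1+n\varepsilon)$. Comparing with (24) completes the proof. ∎

**Proposition 9.** *The sequence $Y_n$ satisfies (19).*

*Proof.* Write $Y(l)$ for $Y_n$ when $l=7n\bmod22$. Then $y^*_{n-j}=\{(l-7j)/22\}$. In passing from $l-1$ to $l$, this fractional part changes by $1/22$, less 1 if $7j\equiv l\pmod{22}$. That congruence is equivalent to $j\equiv-3l\pmod{22}$. Since $(\kappa-1)\pi_j=b^j/2$, we have $Y(0)=0$ and
$$Y(l)-Y(l-1)=\frac\kappa{22}-\frac{b^{\,(-3l\bmod22)}}{2(1-b^{22})},\qquad1\le l\le21.$$
Here $\kappa/22\approx0.1655730$ and $1/(2(1-b^{22}))\approx0.5112982$. To four decimals, the values are as follows.

| $l$ | $Y(l)$ | $l$ | $Y(l)$ | $l$ | $Y(l)$ |
|---|---|---|---|---|---|
| 1 | 0.1466 | 8 | 0.2759 | 15 | 0.5691 |
| 2 | 0.2802 | 9 | 0.4146 | 16 | 0.7121 |
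| 3 | 0.3920 | 10 | 0.5350 | 17 | 0.8396 |
| 4 | 0.4672 | 11 | 0.6246 | 18 | 0.9413 |
| 5 | 0.4808 | 12 | 0.6623 | 19 | 0.9994 |
| 6 | 0.3907 | 13 | 0.6129 | 20 | 0.9842 |
| 7 | 0.1263 | 14 | 0.4169 | 21 | 0.8457 |

The maximum is at $l=19$. Using $\sum_{j=1}^{22}b^j/(2(1-b^{22}))=\kappa-1$, we obtain
$$\delta=1-Y(19)=\frac{3\kappa}{22}-\frac{b^3+b^6+b^{22}}{2(1-b^{22})}=0.496719\ldots-0.496089\ldots,$$
which lies between $0.00062$ and $0.00064$. ∎
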